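# A short proof of the finite representation theorem for multivariate risk constraints with min-biaffine scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multivariate risk constraint compares a random vector with a benchmark under every scalarization vector in a given set. Noyan and Rudolf showed that finitely many comparisons suffice when the probability space is finite, the scalarization set is a polytope, the scalarization function is min-biaffine, and the coherent risk measure is finitely representable. For spectral risk measures and for conditional value-at-risk (CVaR), they identified suitable vectors as projected vertices of explicit polyhedra. We prove all of these statements by one elementary argument: we sort the benchmark scenarios at a given scalarization vector, and move to a vertex of a polytope defined by this sorting. The polyhedral lifting theorem on which the original proof relies is not needed. Under the same assumptions, the argument turns any violated scalarization vector into a violated member of the finite set by one linear program in the scalarization variables alone.

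**Keywords:** stochastic programming; multivariate risk; coherent risk measures; conditional value-at-risk; finite representation; cut generation

---

## 1. Introduction

When uncertain outcomes are judged by several criteria, a decision maker can control risk by requiring the outcome vector to be preferable to a benchmark. Such requirements appear in homeland security budgeting (Hu et al., 2011) and relief network design (Noyan et al., 2017). They are commonly modeled by imposing a univariate comparison for each member of a set of scalarization vectors (see, e.g., Dentcheva and Ruszczyński, 2009). This set is usually infinite, so it is important to know when a finite subset, chosen independently of the decision, gives the same constraint.

For finite probability spaces and linear scalarizations, Homem-de-Mello and Mehrotra (2009) obtain such a reduction for second-order stochastic dominance (SSD), and Noyan and Rudolf (2013) obtain one for CVaR and related coherent risk measures. Noyan and Rudolf (2018) extend the reduction to min-biaffine scalarization functions. Their finite representation theorem (Theorem 3.1; we use the numbering of the September 2016 version throughout) underlies both their duality theory and the convergence of their cut generation method.

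The original proof, which is the only one we know of, minimizes a concave function over an unbounded polyhedron that carries one copy of the CVaR auxiliary variables for each confidence level. This quickly settles the existence of a finite set and the case of a single CVaR. For spectral risk measures, however, the theorem asserts that $d$ copies suffice, where $d$ is the dimension of the scalarization vectors, no matter how many confidence levels there are. That assertion is deduced from a separate theorem on the vertices of lifted polyhedra, imported from Noyan and Rudolf (2013).

Our aim is to prove the whole theorem without this detour. Once the benchmark scenarios are sorted, the auxiliary variables can be written as affine functions of the scalarization vector, so the minimization takes place on a polytope in $\mathbb{R}^d$. A vertex of this polytope is determined by $d$ inequalities, and these involve at most $d$ confidence levels. Besides the standard formula for CVaR, we use only two textbook facts about vertices.

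The ingredients have clear precedents. The reduction to vertices by concavity is that of Homem-de-Mello and Mehrotra (2009) and Noyan and Rudolf (2013; 2018). Keeping a basis fixed while a parameter varies gives the critical regions of Gal and Nedoma (1972), and regions of constant ordering are a standard tool for ordered median problems (Nickel and Puerto, 2005). The final count is of a kind familiar from block-structured linear programming (Dantzig and Wolfe, 1960), and it expresses the same dimension bound as the lifting theorem. Our contribution is to combine these ideas into a direct proof.

Section 2 fixes the notation. Section 3 states and proves the theorem, Section 4 applies the construction to cut generation, and Section 5 concludes.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max(x,0)$. Random variables are defined on a finite space with scenarios $\omega_1,\dots,\omega_n$ of positive probabilities $p_1,\dots,p_n$, and larger outcomes are preferred.

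### 2.1 Coherent risk measures

For $\alpha\in(0,1]$, the conditional value-at-risk of a random variable $V$ is

$$\mathrm{CVaR}_\alpha(V)=\max_{\eta\in\mathbb{R}}\Big\{\eta-\frac1\alpha\,\mathbb{E}\big([\eta-V]_+\big)\Big\}. \tag{1}$$

The maximum is attained at $\mathrm{VaR}_\alpha(V)=\min\{\gamma:\mathcal{P}(V\le\gamma)\ge\alpha\}$ (Rockafellar and Uryasev, 2002). Indeed, the expression in braces is concave in $\eta$, with left slope $1-\mathcal{P}(V<\eta)/\alpha$ and right slope $1-\mathcal{P}(V\le\eta)/\alpha$.

Following Noyan and Rudolf (2018), we call $-\rho$ a *finitely representable coherent risk measure* if

$$\rho(V)=\min_{h\in[H]}\sum_{j\in[K]}\mu_j^{(h)}\,\mathrm{CVaR}_{\alpha_j}(V) \tag{2}$$

for some levels $\alpha_1,\dots,\alpha_K\in(0,1]$ and probability vectors $\boldsymbol{\mu}^{(1)},\dots,\boldsymbol{\mu}^{(H)}\in\mathbb{R}^K_+$. It is *spectral* if one can take $H=1$. Like CVaR itself, the functional $\rho$ is monotone and concave.

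### 2.2 Multivariate preference relations

A scalarization function $\varphi:\mathbb{R}^d\times\mathbb{R}^d\to\mathbb{R}$ is *min-biaffine* if $\varphi(\mathbf{c},\mathbf{x})=\min_{t\in[T]}A_t(\mathbf{c},\mathbf{x})$, where each $A_t$ is affine in each argument separately. Let $C\subset\mathbb{R}^d$ be a polytope, and let $\mathbf{X}$ and $\mathbf{Y}$ be $d$-dimensional random vectors with realizations $\mathbf{x}_i$ and $\mathbf{y}_i$. We write $\mathbf{X}\succcurlyeq_\rho^{\varphi,C}\mathbf{Y}$ if

$$\rho(\varphi(\mathbf{c},\mathbf{X}))\ge\rho(\varphi(\mathbf{c},\mathbf{Y})) \tag{3}$$

holds for every $\mathbf{c}\in C$.

### 2.3 Geometric preliminaries

A *$d$-vertex* of a polyhedron in $\mathbb{R}^d\times\mathbb{R}^q$ is the projection of one of its vertices to $\mathbb{R}^d$. We need two standard facts (see, e.g., Bertsimas and Tsitsiklis, 1997, Chapter 2).

- **(F1)** A point of a polyhedron in $\mathbb{R}^q$ is a vertex if and only if the constraints tight at that point, read as equations, have no other solution. In that case $q$ of these equations already determine the point.
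- **(F2)** A nonempty polytope is the convex hull of its vertices. Hence every concave function on it attains its minimum at a vertex.

We fix a description of $C$ by linear inequalities, and associate with the benchmark $\mathbf{Y}$ the polyhedron

$$P_{\mathbf{Y}}=\big\{(\mathbf{c},\eta,\mathbf{w})\in C\times\mathbb{R}\times\mathbb{R}^n:\ w_i\ge0,\ \ w_i\ge\eta-A_t(\mathbf{c},\mathbf{y}_i),\ \ i\in[n],\ t\in[T]\big\}.$$

This is the polyhedron $P(\varphi,C,\mathbf{Y})$ of Noyan and Rudolf (2018). With $\mathbf{v}=(\eta,\mathbf{w})$ and $L_\alpha(\mathbf{v})=\eta-\frac1\alpha\sum_ip_iw_i$, formula (1) gives

$$\mathrm{CVaR}_\alpha(\varphi(\mathbf{c},\mathbf{Y}))=\max\{L_\alpha(\mathbf{v}):(\mathbf{c},\mathbf{v})\in P_{\mathbf{Y}}\}\qquad\text{for }\mathbf{c}\in C. \tag{4}$$

The maximum is attained at $\eta=\mathrm{VaR}_\alpha(\varphi(\mathbf{c},\mathbf{Y}))$ and $w_i=[\eta-\varphi(\mathbf{c},\mathbf{y}_i)]_+$. Finally, the lifting with $r$ copies of the auxiliary variables is

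$$P_{\mathbf{Y}}^{(r)}=\{(\mathbf{c},\mathbf{v}_1,\dots,\mathbf{v}_r):(\mathbf{c},\mathbf{v}_s)\in P_{\mathbf{Y}}\text{ for all }s\in[r]\}.$$

## 3. Finiteness Results

### 3.1 The finite representation theorem

**Theorem 3.1** (Noyan and Rudolf, 2018). *On a finite probability space, fix a finitely representable coherent risk measure $-\rho$, a min-biaffine function $\varphi$, a polytope $C\subset\mathbb{R}^d$ and a benchmark $\mathbf{Y}$.*

*(i) There is a polyhedron $P$ with the following property: for every random vector $\mathbf{X}$, the relation $\mathbf{X}\succcurlyeq_\rho^{\varphi,C}\mathbf{Y}$ holds if and only if (3) holds at all $d$-vertices of $P$.*

*(ii) If $-\rho$ is spectral, one can take $P=P_{\mathbf{Y}}^{(d)}$.*

*(iii) If $\rho=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1]$, one can take $P=P_{\mathbf{Y}}$.*

**Proof.** Let $f(\mathbf{c})=\rho(\varphi(\mathbf{c},\mathbf{X}))$ and $g(\mathbf{c})=\rho(\varphi(\mathbf{c},\mathbf{Y}))$. The function $f$ is concave, because each $\varphi(\cdot,\mathbf{x}_i)$ is concave and $\rho$ is monotone and concave. In all three parts the $d$-vertices of $P$ will lie in $C$. It therefore suffices to find, for any given $\mathbf{c}^0\in C$, a $d$-vertex $\mathbf{c}^*$ with

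$$f(\mathbf{c}^*)-g(\mathbf{c}^*)\le f(\mathbf{c}^0)-g(\mathbf{c}^0). \tag{5}$$

*Step 1: Sort the benchmark.* For each $i$ choose an affine function $a_i=A_{t_i}(\cdot,\mathbf{y}_i)$ with $a_i(\mathbf{c}^0)=\varphi(\mathbf{c}^0,\mathbf{y}_i)$. Renumber the scenarios so that $a_1(\mathbf{c}^0)\le\dots\le a_n(\mathbf{c}^0)$; this merely permutes the coordinates $w_i$. For $j\in[K]$ let $k_j$ be the first index with $p_1+\dots+p_{k_j}\ge\alpha_j$, so that $a_{k_j}(\mathbf{c}^0)=\mathrm{VaR}_{\alpha_j}(\varphi(\mathbf{c}^0,\mathbf{Y}))$. Turn $n+1$ constraints of $P_{\mathbf{Y}}$ into equations:

$$w_i=\eta-a_i(\mathbf{c})\quad(i\le k_j),\qquad\qquad w_i=0\quad(i\ge k_j). \tag{E$_j$}$$

The two equations for $i=k_j$ give $\eta=a_{k_j}(\mathbf{c})$, and the others then give $\mathbf{w}$. So for every $\mathbf{c}\in\mathbb{R}^d$ the system has a unique solution $\mathbf{u}_j(\mathbf{c})=(\eta,\mathbf{w})$, and $\mathbf{u}_j$ is affine. By the sorting, $\mathbf{u}_j(\mathbf{c}^0)$ is the maximizer described after (4), for $\mathbf{c}=\mathbf{c}^0$ and $\alpha=\alpha_j$.

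*Step 2: Move to a vertex.* Consider the affine functions $\ell_h(\mathbf{c})=\sum_j\mu_j^{(h)}L_{\alpha_j}(\mathbf{u}_j(\mathbf{c}))$ for $h\in[H]$, and let $\ell=\ell_{h_0}$ be one that is smallest at $\mathbf{c}^0$. Define the *cell*

$$D=\big\{\mathbf{c}:\ (\mathbf{c},\mathbf{u}_j(\mathbf{c}))\in P_{\mathbf{Y}}\ \text{ for }j\in[K],\quad\ell(\mathbf{c})\le\ell_h(\mathbf{c})\ \text{ for }h\in[H]\big\}.$$

This is a polytope with $\mathbf{c}^0\in D\subset C$. By (2) and (4) we have $\ell=\min_h\ell_h\le g$ on $D$, with equality at $\mathbf{c}^0$. By (F2), the concave function $f-\ell$ is minimized over $D$ at a vertex $\mathbf{c}^*$. Inequality (5) follows:

$$f(\mathbf{c}^*)-g(\mathbf{c}^*)\le f(\mathbf{c}^*)-\ell(\mathbf{c}^*)\le f(\mathbf{c}^0)-\ell(\mathbf{c}^0)=f(\mathbf{c}^0)-g(\mathbf{c}^0).$$

*Step 3: Identify the vertex.* A cell is determined by the indices $t_i$, the order of the scenarios and the index $h_0$. Hence there are finitely many cells, and they do not depend on $\mathbf{X}$. Their vertices form a finite set $S\subset C$. By strict convexity of $\|\cdot\|_2^2$, the set $S$ is exactly the set of $d$-vertices of $P=\operatorname{conv}\{(\mathbf{c},\|\mathbf{c}\|_2^2):\mathbf{c}\in S\}$. This proves (i).

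In (ii) and (iii) we have $H=1$, so $D$ is defined by the $K$ groups of inequalities $(\mathbf{c},\mathbf{u}_j(\mathbf{c}))\in P_{\mathbf{Y}}$ alone. By (F1), $d$ of these inequalities, read as equations, determine $\mathbf{c}^*$. Let $j_1,\dots,j_r$ be a list of groups that contains these $d$ inequalities, with repetitions allowed. We can always take $r=d$, and in (iii), where $K=1$, we can take $r=1$. Consider the point

$$\big(\mathbf{c}^*,\mathbf{u}_{j_1}(\mathbf{c}^*),\dots,\mathbf{u}_{j_r}(\mathbf{c}^*)\big)\in P_{\mathbf{Y}}^{(r)},$$

and let $(\mathbf{c},\mathbf{v}_1,\dots,\mathbf{v}_r)$ satisfy with equality all constraints that are tight there. These include (E$_{j_s}$) in the $s$th copy, so $\mathbf{v}_s=\mathbf{u}_{j_s}(\mathbf{c})$ for every $s$. After this substitution they also include the $d$ chosen equations, so $\mathbf{c}=\mathbf{c}^*$. By (F1) the point is a vertex of $P_{\mathbf{Y}}^{(r)}$, which proves (ii) and (iii). □

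**Remark 3.1.** The only property of $f$ that we used is concavity. The theorem thus remains true when the left side of (3) involves any coherent functional, possibly on another finite probability space. This covers the extension in Remark 3.3 of Noyan and Rudolf (2018).

**Remark 3.2.** Part (i) also holds for the particular polyhedron used in the original proof, namely

$$Q=\Big\{(\mathbf{c},\mathbf{v}_1,\dots,\mathbf{v}_K,z)\in P_{\mathbf{Y}}^{(K)}\times\mathbb{R}:\ z\le\sum_j\mu_j^{(h)}L_{\alpha_j}(\mathbf{v}_j),\ h\in[H]\Big\}.$$

Impose (E$_j$) on $\mathbf{v}_j$ for every $j$, and make the constraint with index $h_0$ an equation. This forces $\mathbf{v}_j=\mathbf{u}_j(\mathbf{c})$ and $z=\ell(\mathbf{c})$, and the constraints of $Q$ become those of $D$. By (F1), every vertex of $D$ is therefore a $d$-vertex of $Q$.

### 3.2 Stochastic dominance and the number of comparisons

A random variable $V$ dominates $W$ in the second order if and only if $\mathrm{CVaR}_\alpha(V)\ge\mathrm{CVaR}_\alpha(W)$ for all $\alpha\in(0,1]$ (Ogryczak and Ruszczyński, 2002). The polyhedron in part (iii) does not depend on $\alpha$, so we recover Corollary 3.1 of Noyan and Rudolf (2018): $\varphi(\mathbf{c},\mathbf{X})$ dominates $\varphi(\mathbf{c},\mathbf{Y})$ for all $\mathbf{c}\in C$ as soon as it does so at the $d$-vertices of $P_{\mathbf{Y}}$.

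The cells also give an explicit bound on the number of comparisons.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $C$ be described by $m$ inequalities. There is a set $\hat C\subset C$, depending only on $\varphi$, $C$ and $\mathbf{Y}$, with*

$$|\hat C|\le\binom{m+\binom{nT}{2}}{d},$$

*such that for every spectral risk measure $-\rho$ and every $\mathbf{X}$, inequality (3) holds on $C$ if and only if it holds on $\hat C$.*

**Proof.** With $k=k_j$, the condition $(\mathbf{c},\mathbf{u}_j(\mathbf{c}))\in P_{\mathbf{Y}}$ says that $\mathbf{c}\in C$ and that, for all $t\in[T]$,

$$a_i(\mathbf{c})\le a_k(\mathbf{c}),\quad a_i(\mathbf{c})\le A_t(\mathbf{c},\mathbf{y}_i)\quad(i\le k),\qquad\quad a_k(\mathbf{c})\le A_t(\mathbf{c},\mathbf{y}_i)\quad(i>k).$$

Each displayed inequality compares two of the $nT$ functions $A_t(\cdot,\mathbf{y}_i)$. Form a list of equations from the $m$ constraints of $C$ and the $\binom{nT}{2}$ pairs of these functions. Let $\hat C$ consist of the points of $C$ that are the unique solution of some $d$ equations on the list. When $H=1$, fact (F1) shows that $\hat C$ contains every cell vertex, and (5) applies. □

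## 4. Cut Generation

A cut generation method solves a relaxed problem in which (3) is imposed for finitely many vectors, finds a vector $\mathbf{c}^0\in C$ that is violated by the resulting outcome $\mathbf{X}$, and adds a cut. To guarantee termination, Noyan and Rudolf (2018, Section 5.1.4) first replace $\mathbf{c}^0$ by a violated $d$-vertex. They characterize the maximal risk envelope of $\rho$, solve a linear system to obtain an affine majorant of $f$, and then solve a linear program over $Q$. We keep their idea of an affine majorant, but obtain it by sorting and optimize only over the cell $D$.

**Proposition 4.1.** *In the setting of Theorem 3.1, let $\mathbf{X}$ and $\mathbf{c}^0\in C$ be given. A cell vertex $\mathbf{c}^*$ satisfying (5) can be found by sorting the realizations of $\varphi(\mathbf{c}^0,\mathbf{X})$ and $\varphi(\mathbf{c}^0,\mathbf{Y})$ and computing a vertex optimal solution of one linear program in $d$ variables.*

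**Proof.** Let $V^0=\varphi(\mathbf{c}^0,\mathbf{X})$, and let $h_1$ attain the minimum in (2) for $V^0$. For each $i$ choose $b_i$ among the affine functions $A_t(\cdot,\mathbf{x}_i)$ so that $b_i(\mathbf{c}^0)=V^0(\omega_i)$.

For $j\in[K]$, distribute a unit mass over the scenarios in increasing order of $V^0$, giving scenario $i$ as much as possible up to the limit $p_i/\alpha_j$. Denote the masses by $q_i^{(j)}$. For all $V$ and $\eta$ we have

$$\eta-\frac1{\alpha_j}\sum_ip_i[\eta-V(\omega_i)]_+\ \le\ \eta-\sum_iq_i^{(j)}\big(\eta-V(\omega_i)\big)\ =\ \sum_iq_i^{(j)}V(\omega_i).$$

Equality holds when $V=V^0$ and $\eta$ is the value of $V^0$ at the last scenario that receives mass. By (1) and (2), the affine function $\psi=\sum_j\mu_j^{(h_1)}\sum_iq_i^{(j)}b_i$ therefore satisfies $f\le\psi$, with equality at $\mathbf{c}^0$.

Take $D$ and $\ell$ from Step 2, and let $\mathbf{c}^*$ be a vertex that minimizes $\psi-\ell$ over $D$. Then

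$$f(\mathbf{c}^*)-g(\mathbf{c}^*)\le\psi(\mathbf{c}^*)-\ell(\mathbf{c}^*)\le\psi(\mathbf{c}^0)-\ell(\mathbf{c}^0)=f(\mathbf{c}^0)-g(\mathbf{c}^0).\qquad\square$$

If $\mathbf{c}^0$ is violated, then so is $\mathbf{c}^*$, and hence $\mathbf{c}^*$ is not yet part of the relaxed problem. Suppose that each feasible relaxed problem is solved to optimality, and that a violated vector is found whenever one exists. The method then adds at most $|S|$ cuts before it reaches an optimal solution or detects infeasibility.

## 5. Conclusions

We proved all three parts of the finite representation theorem of Noyan and Rudolf (2018), under its original assumptions, from one construction in the space of scalarization vectors. Sorting the benchmark at a given vector yields a polytope, and concavity leads to one of its vertices. The $d$ inequalities that determine this vertex explain why $d$ copies of the CVaR polyhedron suffice for spectral risk measures. The same construction supplies the vertex cuts needed for finite convergence without a characterization of the risk envelope.
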